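\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\title{A Counting Proof of Transient Chaotic Expansion\\ in Random Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Two copies of a random network of binary neurons can drift apart even though they
share their couplings and their noise. Keup, K\"uhn, Dahmen and Helias described
this divergence by a replica equation, obtained as the saddle point of a formal
path integral. We give a short, elementary proof that the equation holds almost
surely in the limit of large networks, on bounded time intervals. We assume
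independent Gaussian couplings, a nonconstant activation function of bounded
variation, and copies that initially differ in a fraction of their neurons
strictly between zero and one. The probability of a prescribed history of the
network is a product over neurons, and a Chernoff bound turns this fact into the
mean-field equations. One Gaussian integral gives the consequences. If the average
slope of the activation function stays positive, the distance reaches a fixed size
in a fixed time, however small it starts. For nondecreasing activation functions
and stationary mean activity it saturates, and the gap between two small initial
distances peaks at a time that tends to $2\ln2$ updates per neuron in the limit of
small initial distances and weak chaos. At the level of the stationary mean-field
equations, a rate network with matched noise has the same statistics and, for
Lipschitz activation functions, is not chaotic.

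\section{Introduction}

A recurrent network that receives a stimulus as its initial state helps to classify
it if the dynamics separates different stimuli faster than noisy versions of one
stimulus. Both speeds are measured by the distance between two replicas, that is,
copies of the network with the same connectivity and the same noise \cite{DP,DW}.
For rate units a small distance changes exponentially \cite{SCS,SGH}. For binary
units it grows much faster, as van Vreeswijk and Sompolinsky found for hard
thresholds \cite{vVS}. Keup et al.\ \cite{KKDH} extended this to general
activation functions. Their central result, which we take as their main theorem,
is a closed equation for the overlap of two replicas. It implies that large binary
networks are chaotic and that this chaos improves the separation of stimuli for a
limited time. Recent work builds on the same equation \cite{BKKH}.

The equation is easy to write down if the inputs to the neurons are Gaussian. The
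difficulty is that the state of the network was produced by the very couplings
that act on it. Ref.~\cite{KKDH} deals with this by a saddle-point approximation
in response and auxiliary fields. Rigorous treatments of related dynamics use
Girsanov's theorem and large deviations on path space \cite{BAG,Gru,Mac}.

Here we show that counting is enough. For a history that is \emph{prescribed} in
advance, the inputs are exactly Gaussian and independent across neurons
(Section~\ref{sec:product}). Their law depends on the history only through its
means and overlaps. At any fixed precision these take a number of values that does
not grow with the network, so a union bound removes the restriction to prescribed
histories. This proves the mean-field and replica equations
(Section~\ref{sec:limit}). We deduce chaos for positive average slope
(Section~\ref{sec:chaos}) and the transient expansion for nondecreasing activation
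functions (Section~\ref{sec:expansion}). As in \cite{KKDH}, the network size goes
to infinity before the initial distance goes to zero, and the comparison with rate
networks (Section~\ref{sec:rate}) concerns the stationary mean-field equations.
The appendices complete the proofs.

\section{Results}

\subsection{The probability of a history factorizes over neurons}
\label{sec:product}

There are $N$ neurons and two replicas $\alpha\in\{1,2\}$, with states and inputs
\[
x_i^\alpha(t)\in\{-1,1\},\qquad
h_i^\alpha(t)=\sum_j J_{ij}x_j^\alpha(t),\qquad
J_{ij}\overset{\text{i.i.d.}}{\sim}\mathcal N(\bar g/N,\,g^2/N),\quad g>0 .
\]
The activation function $T:\mathbb R\to[-1,1]$ has bounded variation and is not
almost everywhere constant. This includes sigmoids and hard thresholds. Each
neuron has an independent Poisson clock of rate one, so the unit of time is the
constant $\tau$ of \cite{KKDH}. At each tick the neuron draws a fresh threshold
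$r$, uniform on $[-1,1]$. In replica $\alpha$ it then moves to $+1$ if
$r<T(h_i^\alpha(t))$ and to $-1$ otherwise. Clocks and thresholds are shared by
the replicas. Paths are left-continuous, and the initial states are deterministic.

The order parameter $q_N=(m_N,C_N)$ and the distance $D_N$ are
\[
m_N^\alpha(t)=\frac1N\sum_i x_i^\alpha(t),\qquad
C_N^{\alpha\beta}(t,s)=\frac1N\sum_i x_i^\alpha(t)x_i^\beta(s),\qquad
D_N(t)=\frac{1-C_N^{12}(t,t)}2 .
\]
Thus $D_N$ is the fraction of neurons on which the replicas disagree. The
variables of \cite{KKDH} are $R=\bar gm$, $Q=g^2C$, $\epsilon=2g^2D$ and $d=2ND$.

Let $q=(m,C)$, where $|m|\le1$ and $C$ is a positive semidefinite kernel with unit
diagonal. The \emph{effective neuron} driven by $q$ is a single pair $(x^1,x^2)$
that follows the update rule above, with a Gaussian input $h^\alpha(t)$ of mean
$\bar g m^\alpha(t)$ and covariance $g^2C^{\alpha\beta}(t,s)$. Its initial pair
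has the law fixed by $m^1(0)$, $m^2(0)$ and $C^{12}(0,0)$. Input, clock,
thresholds and initial pair are independent. We write $\av{\cdot}_q$ for the
average over all four.

Fix a time interval $[0,L]$ and condition on all tick times. If neuron $i$ has
$k_i$ ticks, it has $4^{k_i}$ possible paths $x_i=(x_i^1,x_i^2)$. Let
$p_i(x_i|q)$ be the probability that the effective neuron follows $x_i$, given the
ticks and the initial pair of neuron $i$. A \emph{history} $x=(x_1,\dots,x_N)$ is
a choice of one path per neuron, and $q[x]$ is its order parameter.

\begin{lemma}\label{lem:product}
Given the tick times, the probability over couplings and thresholds that the
network has history $x$ is
\begin{equation}\label{eq:product}
\prod_{i=1}^N p_i\big(x_i\,\big|\,q[x]\big).
\end{equation}
\end{lemma}

\begin{proof}
Compute the inputs $\sum_jJ_{ij}x_j^\alpha(t)$ from the prescribed history $x$.
Let $A_i$ be the event that neuron $i$, fed with these inputs, follows $x_i$. By
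induction over the ticks, the network has history $x$ exactly when all $A_i$
occur. The event $A_i$ involves only row $i$ of $J$ and the thresholds of neuron
$i$, so these events are independent. Since $x$ is fixed, the inputs are Gaussian
with the mean and covariance given by $q[x]$. Hence $\P(A_i)=p_i(x_i|q[x])$.
\end{proof}

If $q[x]$ in \eqref{eq:product} were a constant, the neurons would be independent.
We therefore sort the histories into boundedly many cells on which $q[x]$ is
nearly constant, and apply a Chernoff bound in each cell. Appendix~\ref{app:count}
carries this out.

\begin{lemma}\label{lem:count}
Let $f$ be a measurable function of the path of one neuron on $[0,L]$, with
$|f|\le1$, and let $0<\varepsilon\le1$. There are constants $K,c>0$, independent
of $N$, such that
\[
\P\Big(\Big|\frac1N\sum_i f(x_i)-\av{f}_{q_N}\Big|>2\varepsilon\Big)\le Ke^{-cN}.
\]
\end{lemma}

\subsection{The replica equation is exact in the thermodynamic limit}
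\label{sec:limit}

For $f=x^\alpha(t)$ and $f=x^\alpha(t)x^\beta(s)$, Lemma~\ref{lem:count} says that
$q_N$ is nearly self-consistent. Passing to the limit (Appendix~\ref{app:limit})
gives the main result.

\begin{theorem}\label{thm:limit}
Suppose that $m_N^1(0)$ and $m_N^2(0)$ converge and that $D_N(0)\to D_0\in(0,1)$.
Then almost surely $q_N\to q$, uniformly on bounded sets of times, where $q$ is
the unique continuous solution with these initial values of
\begin{equation}\label{eq:sc}
m^\alpha(t)=\av{x^\alpha(t)}_q,\qquad
C^{\alpha\beta}(t,s)=\av{x^\alpha(t)x^\beta(s)}_q .
\end{equation}
The mean activities and the distance obey the closed equations
\begin{align}
\dot m^\alpha&=-m^\alpha+\av{T(h^\alpha)},\label{eq:m}\\
\dot D&=-D+\tfrac12\av{|T(h^1)-T(h^2)|},\label{eq:D}
\end{align}
where $(h^1,h^2)$ is Gaussian with means $\bar gm^\alpha$, variances $g^2$ and
correlation coefficient $1-2D$.
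\end{theorem}

These are Eqs.~(2), (3), (5) and (11) of \cite{KKDH}. The couplings are fixed in
time, and by Fubini's theorem the limit holds for almost every realization of
them.

\subsection{A positive average slope implies chaos}
\label{sec:chaos}

With $Z$ a standard Gaussian, define
\[
\gamma(R)=\sqrt{2/\pi}\,\av{Z\,T(R+gZ)}=\sqrt{2/\pi}\;g\,\av{T'(R+gZ)},
\]
where $T'$ may be a measure. Since $|T|\le1$, we have $\gamma\le2/\pi$. For small
$D$, the last term of \eqref{eq:D} is bounded below by a term of order
$\gamma\sqrt D$, which dominates the decay $-D$ (Appendix~\ref{app:growth}).

\begin{theorem}\label{thm:chaos}
Suppose that $\gamma(\bar gm^\alpha(t))\ge\gamma_0>0$ for both replicas and all
$t$. Then, with an absolute constant $\kappa>0$ and for every $D_0\in(0,1)$,
\[
D(t)\ge\gamma_0^2\,\min(t/4,\kappa)^2 .
\]
\end{theorem}

The bound does not depend on $D_0$. Hence $t^{-1}\ln(D(t)/D_0)\to\infty$ as
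$D_0\to0$, and the Lyapunov exponent is infinite. The hypothesis holds at any
stationary mean with positive average slope. If $T$ is nondecreasing it holds for
all initial states, because $\gamma$ is then positive and continuous on
$|R|\le|\bar g|$.

\subsection{Distances saturate and their differences peak}
\label{sec:expansion}

Now let $T$ be nondecreasing, and let both replicas start at the same fixed point
$m_*$ of \eqref{eq:m}. Put $R=\bar gm_*$ and $\gamma=\gamma(R)$. Then
\eqref{eq:D} reads $\dot D=F(D):=G_R(D)-D$, with
\begin{equation}\label{eq:G}
G_R(D)=\Big\langle T(R+gZ)\,\erf\Big(Z\sqrt{\tfrac{D}{2-2D}}\Big)\Big\rangle .
\end{equation}

\begin{theorem}\label{thm:expansion}
In this setting the following hold, with absolute constants in all $O(\cdot)$
terms.
\begin{enumerate}
\item[(a)] $F(D)=\gamma\sqrt D-D+O(D^{3/2})$ for $D\le1/2$.
\item[(b)] Every solution with $0<D_0<1$ converges to the same $D_*\in(0,1/2]$.
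The residual correlation $1-2D_*$ is positive unless $T=\sgn(\cdot-R)$ almost
everywhere.
\item[(c)] For $0<D_0\le D_*$, uniformly in $t\ge0$,
\[
\sqrt{D(t)}=\gamma-\big(\gamma-\sqrt{D_0}\big)e^{-t/2}+O(\gamma^2).
\]
\item[(d)] Let $\hat D$ maximize $F$ on $[0,D_*]$, and let $D_{\rm s},D_{\rm n}$
be solutions with $0<D_{\rm n}(0)<D_{\rm s}(0)<\hat D$. The gap
$D_{\rm s}-D_{\rm n}$ rises to a single maximum and then decays to zero. As
$D_{\rm s}(0)\to0$, the time of the maximum tends to
$\hat t=\int_0^{\hat D}dD/F(D)$, and
\[
\frac{\max_t\,(D_{\rm s}-D_{\rm n})}{D_{\rm s}(0)-D_{\rm n}(0)}
\sim\frac{2F(\hat D)/\gamma}{\sqrt{D_{\rm s}(0)}+\sqrt{D_{\rm n}(0)}} .
\]
As $\gamma\to0$, we have $\hat t=2\ln2+O(\gamma)$ and
$F(\hat D)=\gamma^2/4+O(\gamma^3)$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are Eqs.~(12) and (19) of \cite{KKDH}, with error terms. In part
(d), $D_{\rm s}$ is the distance between two stimuli and $D_{\rm n}$ the distance
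between two noisy versions of one stimulus, so (d) is the transient expansion.

The error terms cannot be dropped. For $T=\sgn$ and $R=0$ one has
$G_R(D)=\frac2\pi\arcsin\sqrt D$, so $D_*=1/2$ and the replicas decorrelate
completely. The value $2D_*=8/\pi^2$ given for this case in \cite{KKDH} comes from
using the truncated equation beyond small distances.

The function $F$ also yields the size-dependent criterion of \cite{KKDH}. Take two
fixed states that differ in $n\le N/2$ neurons and whose inputs have the same mean
$R$. Their inputs are exactly Gaussian. The expected number of differing neurons
therefore changes initially at the rate
\[
NF(n/N)=\gamma\sqrt{Nn}-n+O(n^{3/2}N^{-1/2}).
\]
For a single flip, with $\bar g=0$ so that the means agree, this rate is
$\gamma\sqrt N-1+O(N^{-1/2})$. Its sign gives their Eq.~(15).

\subsection{Rate networks with the same statistics are regular}
\label{sec:rate}

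Consider the rate network $\dot h=-h+JT(h)+\xi$, with white noise of intensity
$\sigma^2$. Its stationary mean-field equations for the mean $R$ and the
autocovariance $Q$ of $h$ are \cite{SCS,SGH,KKDH}
\begin{equation}\label{eq:rate}
R=\bar g\av{T(h)},\qquad
Q(t)-\ddot Q(t)=g^2\av{T(h(t))T(h(0))}+\sigma^2\delta(t),
\end{equation}
with $h$ Gaussian. Its mean-field Lyapunov exponent is $\lambda=-1+\sqrt{1-E_0}$,
where $E_0$ is the bottom of the spectrum of
\begin{equation}\label{eq:H}
-\partial_t^2+1-g^2\av{T'(h(t))T'(h(0))}
\end{equation}
on the real line \cite[Eq.~(17)]{SGH}. We take \eqref{eq:rate} and \eqref{eq:H} as
the definition of the mean-field theory of this network.

\begin{theorem}\label{thm:rate}
Suppose that the limit in Theorem~\ref{thm:limit} becomes stationary, so that
$m^1(s)\to m_*$ and $C^{11}(s+t,s)\to C(t)$ as $s\to\infty$. Then $R=\bar gm_*$
and $Q=g^2C$ solve \eqref{eq:rate} with $\sigma^2=-2g^2\dot C(0+)\ge0$. If $T$ is
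also Lipschitz, this solution has $\lambda\le0$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}.

\section{Discussion}

\subsection*{Relation to earlier work}

The replica equation, the expansion curve, the time $2\ln2$ and the matching of
rate networks are due to Keup et al.\ \cite{KKDH}. The square-root law for hard
thresholds is due to van Vreeswijk and Sompolinsky \cite{vVS}. The contribution
here is the proof, together with the error terms. We know of no earlier rigorous
proof of \eqref{eq:D} for replicas with shared noise.

The closest rigorous work is that of Ben Arous and Guionnet \cite{BAG} on Langevin
dynamics and of Grunwald \cite{Gru} on Glauber dynamics. Freezing the history and
averaging over the couplings is their starting point, and
Lemma~\ref{lem:product} is a discrete form of it. MacLaurin \cite{Mac} also cuts
path space into finitely many pieces. He treats replicas with independent noise
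and strictly positive, Lipschitz flip rates. Grouping histories by their
empirical statistics is the method of types \cite{Csi}, and bounding all laws in a
cell by one envelope resembles bracketing in empirical process theory. In
Appendix~\ref{app:rate}, the use of $|\dot C|$ as a solution at zero energy comes
from \cite{SGH}.

The simplification comes from comparing single-neuron probabilities up to an
\emph{additive} error. No likelihood ratio appears. Hard thresholds and nearly
identical replicas, for which some outcomes have vanishing probability, then need
no separate treatment. There is also no rate function to identify or minimize.
The heavier methods give more in other directions, such as large-deviation rates
and, as in \cite{DGPZ} for block updates, symmetric couplings. For those the rows
of $J$ are dependent and \eqref{eq:product} fails.

\subsection*{Other couplings and initial states}

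Theorem~\ref{thm:limit} remains true for $J_{ij}=\bar g/N+gX_{ij}/\sqrt N$, where
the $X_{ij}$ are i.i.d.\ with any fixed law of mean zero and variance one. The
events $A_i$ are still independent. For a neuron with $k$ ticks,
$|\P(A_i)-p_i(x_i|q[x])|$ tends to zero uniformly over histories. Otherwise a
subsequence with convergent means and covariances would contradict Lindeberg's
central limit theorem, since all coefficients are $\pm1$. It suffices to add this
error to $\omega_k$ in Appendix~\ref{app:count}. For diffusions, universality is
proved under stronger tail assumptions in \cite{DLZ,Tou}.

One may also perturb a running network, by flipping a prescribed set of neurons in
one of two identical replicas at a time $t_0$. Paths are still determined by the
ticks and their outcomes, and $t_0$ can be made a grid point in
Appendix~\ref{app:count}, so both lemmas hold unchanged. Equations \eqref{eq:m}
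and \eqref{eq:D} then apply after $t_0$, provided the values just after the flip
converge as in Theorem~\ref{thm:limit}.

\subsection*{Limitations}

We do not rederive the large-$N$ limit of rate networks, for which see
\cite{BAG,Tou}, or the formal field theory of \cite{KKDH} for arbitrary neuron
models. Theorem~\ref{thm:rate} assumes stationarity, as \cite{KKDH} does. The
finite-size criterion is the sign of an initial drift, and we do not claim a sharp
transition at finite $N$. The estimates of readout accuracy in \cite{KKDH} and its
simulations of spiking and LSTM networks are outside our scope.

\appendix
\section*{Appendices}

\section{Counting argument: proof of Lemma~\ref{lem:count}}
\label{app:count}

Take $L$ to be an integer and $\delta$ the reciprocal of an integer.

\paragraph{Continuity.}
For a neuron with $k$ ticks, $p_i(x_i|q)$ is the Gaussian average of a product of
$k$ factors in $[0,1]$. Each factor is a continuous function of
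$(T(h^1),T(h^2))$ at one tick. The function $T$ has countably many
discontinuities and every input has variance $g^2>0$, so the product is almost
surely continuous in the inputs. By weak convergence of Gaussian laws, $p_i$ is a
continuous function of the finitely many values of $q$ at the ticks, degenerate
covariances included. These values range over a compact set, and the tick times
enter only through them. Hence there are numbers $\omega_k(\delta)\le1$, tending
to zero with $\delta$, such that
\begin{equation}\label{eq:omega}
\|q-\bar q\|_\infty\le17\delta\quad\Longrightarrow\quad
|p_i(x_i|q)-p_i(x_i|\bar q)|\le\omega_k(\delta).
\end{equation}
The number $k$ is Poisson with mean $L$, so $\E\,4^k<\infty$. By dominated
convergence, $\eta:=\E[4^k\omega_k(\delta)]\to0$ as $\delta\to0$. Fix $\delta$
with $\eta\le\varepsilon^2/32$. If $q$ and $\bar q$ in \eqref{eq:omega} have the
same initial values, then $|\av f_q-\av f_{\bar q}|\le\eta$.

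\paragraph{Cells.}
Call a history \emph{regular} if every interval $[l\delta,(l+1)\delta)$ contains
at most $2\delta N$ ticks. By the Poisson tail bound, this fails with probability
at most $(L/\delta)(e/4)^{\delta N}$. In a regular history, moving one time
argument up to the next multiple of $\delta$ changes at most $2\delta N$ neurons,
and so changes $q[x]$ by at most $4\delta$.

Put two regular histories, with any tick times, in the same \emph{cell} if their
order parameters agree at all multiples of $\delta$ after rounding the values down
to multiples of $\delta$. The number of cells is bounded independently of $N$.
Order parameters in one cell differ by at most $8\delta+\delta+8\delta=17\delta$.
Before the clocks are drawn, choose one order parameter $\bar q$ from each
nonempty cell.

\paragraph{Chernoff bound.}
Fix a cell. Let $f_i$ be the mean of $f$ for the effective neuron driven by
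$\bar q$ and started from $x_i(0)$. Then $\frac1N\sum_if_i=\av f_{\bar q}$. Put
$S=\sum_i(f(x_i)-f_i)$. Condition on the ticks, insert \eqref{eq:product} and
\eqref{eq:omega}, and enlarge the sum from the histories in the cell to all
histories. The sum then factorizes, and so does the average over the independent
clocks:
\[
\E\big[e^{\varepsilon S};\,\text{cell}\big]
\le\prod_i\E\sum_{x_i}e^{\varepsilon(f(x_i)-f_i)}
\big(p_i(x_i|\bar q)+\omega_{k_i}\big)
\le\big(e^{\varepsilon^2/2}+e^{2\varepsilon}\eta\big)^N
\le e^{3N\varepsilon^2/4}.
\]
The second inequality uses Hoeffding's lemma \cite{Hoe}, which states that
$\E\,e^{\varepsilon(Y-\E Y)}\le e^{\varepsilon^2/2}$ if $|Y|\le1$. The third uses
$e^{2\varepsilon}\eta\le\varepsilon^2/4$. Markov's inequality now gives
$\P(S>N\varepsilon,\ \text{cell})\le e^{-N\varepsilon^2/4}$, and the same holds
for $-f$. On the cell, replacing $\av f_{\bar q}$ by $\av f_{q_N}$ costs at most
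$\eta\le\varepsilon$. Summing over the cells and adding the probability of an
irregular history proves the lemma. \qed

\section{Passage to the limit: proof of Theorem~\ref{thm:limit}}
\label{app:limit}

\paragraph{Limit points.}
By the Borel--Cantelli lemma, two things hold almost surely. For every $\delta$
and $L$, the history is regular for all large $N$. And $q_N$ satisfies
\eqref{eq:sc} at all rational times, with errors that tend to zero. The first
property makes $q_N$ asymptotically equicontinuous. By the Arzel\`a--Ascoli
theorem, every subsequence has a further subsequence that converges locally
uniformly to a continuous $q$. By \eqref{eq:omega} and the convergence of the
initial values, this $q$ solves \eqref{eq:sc} at rational times. Both sides are
continuous in time, so it solves \eqref{eq:sc} everywhere. It remains to show that
the solution is unique.

\paragraph{Equal times.}
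The effective neuron has no tick before $t$ with probability $e^{-t}$. Otherwise
its last tick $u$ has density $e^{-(t-u)}$. After that tick, $x^\alpha$ has
conditional mean $T(h^\alpha(u))$, and the replicas disagree when $r$ falls
between $T(h^1(u))$ and $T(h^2(u))$. Hence
\[
D(t)=e^{-t}D_0+\int_0^te^{-(t-u)}\,\tfrac12\av{|T(h^1(u))-T(h^2(u))|}\,du,
\]
and likewise for $m^\alpha$. Differentiation gives \eqref{eq:m} and \eqref{eq:D}.
The formula also shows that $e^{-t}D_0\le D(t)\le1-e^{-t}(1-D_0)$, so the pair
$(h^1(t),h^2(t))$ is nondegenerate. Averages of a bounded function under a
nondegenerate Gaussian law are smooth in its parameters. Therefore \eqref{eq:m}
and \eqref{eq:D} determine $m$ and $D$.

\paragraph{Two times.}
For $s\le t$, conditioning on the last ticks before $t$ and before $s$ gives
\begin{multline}\label{eq:C}
C^{\alpha\beta}(t,s)=e^{-(t-s)}C^{\alpha\beta}(s,s)
+\int_s^t dv\,e^{-(t-v)}\Big[e^{-s}m^\beta(0)\av{T(h^\alpha(v))}\\
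+\int_0^s du\,e^{-(s-u)}\av{T(h^\alpha(v))T(h^\beta(u))}\Big].
\end{multline}
Only the last average is still undetermined. It depends on the correlation
$c=C^{\alpha\beta}(v,u)$. The standard bivariate Gaussian density satisfies
$\partial_c\varphi_c=\partial_z\partial_{z'}\varphi_c$ and
$\varphi_c\le1/(2\pi\sqrt{1-c^2})$. Two integrations by parts (Price's theorem
\cite{Pri}) therefore bound the $c$-derivative of this average by
$V^2/(2\pi\sqrt{1-c^2})$, where $V$ is the total variation of $T$.

With probability $(v-u)e^{-v}$, the neuron has no tick before $u$ and exactly one
in $[u,v)$. In that case $x^\alpha(v)$ is independent of $x^\beta(u)=x^\beta(0)$,
and it takes each sign with probability at least
\[
p=\min_{|R|\le|\bar g|}\tfrac12\big(1-|\av{T(R+gZ)}|\big)>0 .
\]
So every solution satisfies $1-|c|\ge2p(v-u)e^{-v}$. Let $\Delta(t)$ be the
largest difference between two solutions at arguments $(t,s)$ with $s\le t$. On
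$[0,L]$, Eq.~\eqref{eq:C} gives, with a constant $K$,
\[
\Delta(t)\le K\int_0^t\Delta(v)\int_0^v\frac{du}{\sqrt{v-u}}\,dv
\le2K\sqrt L\int_0^t\Delta(v)\,dv .
\]
Gronwall's inequality yields $\Delta=0$. \qed

\section{Growth of distances: proofs of Theorems~\ref{thm:chaos} and
\ref{thm:expansion}}
\label{app:growth}

Write $h^\alpha=R^\alpha+gZ^\alpha$. The standard Gaussians $Z^1,Z^2$ have
correlation $1-2D$, so the conditional mean of $\sgn(Z^1-Z^2)$ given $Z^1$ is
$\erf\big(Z^1\sqrt{D/(2-2D)}\big)$. With $G_R$ defined by \eqref{eq:G} for any
$T$, it follows that
\begin{equation}\label{eq:lower}
\av{|T(h^1)-T(h^2)|}\ge\big\langle\sgn(Z^1-Z^2)\,\big(T(h^1)-T(h^2)\big)\big\rangle
=G_{R^1}(D)+G_{R^2}(D).
\end{equation}
Equality holds if $T$ is nondecreasing and $R^1=R^2$. Differentiating \eqref{eq:G}
and integrating by parts gives
\begin{equation}\label{eq:Gprime}
2\sqrt D\,G_R'(D)
=\frac{\int z\,T(R+gz)\,e^{-z^2/(2-2D)}\,dz}{\pi(1-D)^{3/2}}
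=\frac{\int e^{-z^2/(2-2D)}\,dT(R+gz)}{\pi\sqrt{1-D}} .
\end{equation}
The middle expression equals $\gamma(R)$ at $D=0$. Since $|T|\le1$, its derivative
on $[0,1/2]$ is bounded by an absolute constant. As $G_R(0)=0$, we obtain for
$D\le1/2$
\begin{equation}\label{eq:expand}
2\sqrt D\,G_R'(D)=\gamma(R)+O(D),\qquad G_R(D)=\gamma(R)\sqrt D+O(D^{3/2}).
\end{equation}

\paragraph{Chaos.}
Put $u=\sqrt D$. By \eqref{eq:D}, \eqref{eq:lower} and \eqref{eq:expand}, we have
$2\dot u\ge\gamma_0-u-O(u^2)$ for $D\le1/2$. Hence $\dot u\ge\gamma_0/4$ whenever
$u\le\kappa\gamma_0$, for a small absolute constant $\kappa$. This gives
$u(t)\ge\gamma_0\min(t/4,\kappa)$ and proves Theorem~\ref{thm:chaos}. \qed

\paragraph{Saturation.}
Part (a) of Theorem~\ref{thm:expansion} is \eqref{eq:expand}. For nondecreasing
$T$, the measure $dT$ is positive with mass at most $2$. The last expression in
\eqref{eq:Gprime} then shows that $G_R'$ is strictly decreasing on $(0,1/2]$, and
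that
\[
G_R(D)\le\gamma\arcsin\sqrt D\le\tfrac2\pi\arcsin\sqrt D .
\]
The right side equals $D$ at $D=1/2$ and is smaller than $D$ on $(1/2,1)$. Thus
$F$ is strictly concave on $[0,1/2]$, with $F(0)=0$, $F'(0+)=\infty$ and
$F(1/2)\le0$, and it is negative on $(1/2,1)$. So $F$ changes sign exactly once in
$(0,1)$, from positive to negative, at some $D_*\le1/2$. The case $D_*=1/2$
requires $\gamma=2/\pi$, which means $T=\sgn(\cdot-R)$. This proves (b).

From $D_*\le\gamma\arcsin\sqrt{D_*}$ we get $\sqrt{D_*}\le\pi\gamma/2$. For
$D_0\le D_*$, part (a) therefore gives
\begin{equation}\label{eq:u}
2\dot u=\gamma-u+O(\gamma^2),
\end{equation}
and integrating proves (c).

\paragraph{The peak.}
Both distances increase to $D_*$, and their gap has derivative
$F(D_{\rm s})-F(D_{\rm n})$. This is positive while $D_{\rm s}\le\hat D$, negative
once $D_{\rm n}\ge\hat D$, and strictly decreasing in between. So there is a
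single maximum, and it lies between the times at which the two solutions reach
$\hat D$. Both times tend to $\hat t$ as $D_{\rm s}(0)\to0$.

The equation is autonomous, so $D_{\rm s}(t)=D_{\rm n}(t+\theta)$ with
\[
\theta=\int_{D_{\rm n}(0)}^{D_{\rm s}(0)}\frac{dD}{F(D)}
\sim\frac2\gamma\Big(\sqrt{D_{\rm s}(0)}-\sqrt{D_{\rm n}(0)}\Big).
\]
The gap equals $\int_t^{t+\theta}F(D_{\rm n}(s))\,ds$. Its maximum is thus
asymptotic to $\theta F(\hat D)$, which gives the stated ratio. Finally,
$G_R'(\hat D)=1$ and \eqref{eq:expand} give $\sqrt{\hat D}=\gamma/2+O(\gamma^2)$.
Then $F(\hat D)=\gamma^2/4+O(\gamma^3)$ by (a), and \eqref{eq:u} gives, as
$\gamma\to0$,
\[
\hat t=\int_0^{\sqrt{\hat D}}\frac{2\,du}{\gamma-u+O(\gamma^2)}=2\ln2+O(\gamma).
\]
This proves (d). \qed

\section{Matched rate networks: proof of Theorem~\ref{thm:rate}}
\label{app:rate}

The equation for $R$ follows from \eqref{eq:m}. Let $\Psi(c)=\av{T(h)T(h')}$ for a
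Gaussian pair with mean $R$, variance $g^2$ and correlation $c$. Let $s\to\infty$
in \eqref{eq:C}, using dominated convergence, and differentiate. For $t>0$ this
gives
\[
\dot C(t)+C(t)=\int_t^\infty e^{-(u-t)}\Psi(C(u))\,du,
\qquad\text{and hence}\qquad C-\ddot C=\Psi(C).
\]
These are Eqs.~(8) and (9) of \cite{KKDH}. The function $C$ is even, so its kink
at zero adds the term $-2\dot C(0+)\delta(t)$ to the right side of the second
equation. This is \eqref{eq:rate}. Since $C(0)=1$ and $\Psi\le\av{T^2}$, the first
equation gives $-\dot C(0+)\ge1-\av{T^2}\ge0$.

Now let $T$ be Lipschitz. Then $\av{T^2}<1$. By Price's theorem,
$\Psi'(c)=g^2\av{T'(h)T'(h')}$, which is continuous on $[-1,1]$. The operator
\eqref{eq:H} is therefore $-\partial_t^2+1-\Psi'(C)$.

Put $w=-\dot C$ on $[0,\infty)$, so that $w(0)>0$. Suppose $w$ vanished at some
$t_1$. By uniqueness for $\ddot C=C-\Psi(C)$, the solution would be symmetric
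about $t_1$. It would return to $C=1$ at time $2t_1$ with positive slope,
contradicting $C\le1$. Hence $w>0$. Moreover $\ddot w=(1-\Psi'(C))w$ and
$\dot w(0)=\av{T^2}-1$. For smooth $\phi$ of compact support, one integration by
parts gives
\[
\int_0^\infty\big[\dot\phi^2+(1-\Psi'(C))\phi^2\big]dt
=\int_0^\infty\Big(\dot\phi-\frac{\dot w}{w}\phi\Big)^2dt
+\frac{1-\av{T^2}}{w(0)}\,\phi(0)^2\ge0 .
\]
The same holds on the negative half-line. Thus $E_0\ge0$ and $\lambda\le0$. \qed

\end{document}
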